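# Platooning under compromised measurements: A short proof of the closed-loop bound under a corrected threshold condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the asymptotic bound of He, Hashemi and Johansson on the estimation and formation errors of a platoon with bounded noise and at most $b$ attacked sensors. As stated in their preprint, the bound is false: some admissible saturation thresholds let the error diverge. We add a two-part lower bound on the threshold, which is void if $b=1$ or if the noise bounds are zero. We also restore the control input omitted from one detector test. With these corrections and the original hypotheses, we prove the bound with its original constants, for static and adaptive thresholds. The proof has three steps: 1) one induction on a scalar gain shows that the detector is correct and bounds the errors; 2) one affine map gives the limit for both thresholds; 3) one Lyapunov inequality closes the loop. A supplement treats a case that the original argument overlooks. Counterexamples show that neither part of the added condition can be deleted from our theorem.

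*Key words:* Resilient estimation; Attack detection; Distributed control; Vehicle platooning.

## 1 Introduction

### Motivations and related work

A vehicle whose positioning sensor is spoofed can mislead an entire platoon. Secure relative measurements offer a defense, because they turn the sensors of nearby vehicles into additional measurements of its state.

One way to use this redundancy is to saturate each innovation. Chen, Kar and Moura [2] do so for a static parameter. He, Ren, Sandberg and Johansson [3] treat dynamical systems, bound the error by a scalar recursion, and use that recursion in a detector. Platoons with one attacked sensor are studied in [4].

He, Hashemi and Johansson [1] combine an observer, a detector and a controller against $b$ attacked sensors. Their main result, [1, Theorem 4], bounds the closed-loop error. It rests on three error sequences, separate theorems for the two thresholds, a detector lemma, and results imported from [4–6]. We know of no other proof. All references to [1] concern its arXiv version, which we have not compared with the journal text.

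### Contributions

This paper proves [1, Theorem 4] under one added hypothesis, Assumption 5, and with the misprints in Remark 1 corrected.

i) We reduce the observer analysis to one number, the total gain of the attack-free sensors. This removes the stacked gain matrices, and a single induction handles the observer and the detector (Proposition 1).

ii) We identify the interior error constants of [1, Theorems 1 and 2] as fixed points of one affine formula. Its values at $0$ and at the initial error bound give the contraction, so the two thresholds share one argument (Proposition 2).

iii) We obtain the closed-loop bound with its original constants and without imported lemmas (Theorem 1). Both parts of Assumption 5 are needed in that theorem (Section 6).

The plan of bounding the estimation error first, the splitting of the sensors into two groups, and the counting argument for the detector come from [1]. Invariance of the initial error bound is used in [1,3,4]. The Lyapunov inequality is from [4], and the modal decomposition is as in [5,6]. We prove each of these where it is needed.

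### Outline

Sections 2 and 3 describe the model and the algorithms. Section 4 analyzes estimation and detection, and Section 5 states the main theorem. Section 6 gives the counterexamples, and Section 7 concludes. Appendices A–C contain the three steps of the proof. Appendix D covers vehicles that trust more sensors than the argument of [1] allows for.

**Notations:** Norms are Euclidean or induced, $\otimes$ is the Kronecker product, and $\min\{1,x/0\}=1$. Limits are taken as $t\to\infty$. We use repeatedly that $r(t)\le c\,r(t-1)+w(t)$ with $0\le c<1$ implies $\limsup r\le\limsup w/(1-c)$.

## 2 Problem Formulation

### 2.1 System model

Vehicle $i\in\mathcal V=\{1,\dots,N\}$ has a position–velocity state satisfying
$$x_i(t+1)=Ax_i(t)+(0,Tu_i(t))^{\sf T}+d_i(t),\qquad A=\begin{pmatrix}1&T\\0&1\end{pmatrix},\tag{1}$$
where $T>0$. Its absolute measurement and, for $i\ge2$, its relative measurement are
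$$y_{i,i}=x_i+a_i+n_{i,i},\qquad y_{i-1,i}=x_i-x_{i-1}+n_{i-1,i}.\tag{2}$$
Its estimate is $\hat x_i$, with error $e_i=\hat x_i-x_i$.

### 2.2 Attack model

**Assumption 1.** The signals $a_i(t)$ are arbitrary on a fixed unknown set $\mathcal S^a$ and vanish on $\mathcal S=\mathcal V\setminus\mathcal S^a$. An integer $b\ge1$ with $|\mathcal S^a|\le b$ is known.

### 2.3 Problem

**Assumption 2.** There are known $q>0$ and $\epsilon,\mu\ge0$ such that $\|e_i(0)\|\le q$, $\|d_i(t)\|\le\epsilon$, and all measurement noises in (2) have norm at most $\mu$.

The desired states obey $x_i^*(t+1)=Ax_i^*(t)$, and $x_1^*=x_0$ is the reference trajectory. The aim is to bound the upper limit of
$$\varphi(t)=\frac1N\sum_{i=1}^N\big(\|e_i(t)\|+\|x_i(t)-x_i^*(t)\|\big).\tag{3}$$

## 3 Observer-Based Distributed Control Architecture

This section restates Algorithms 1–3 of [1]. At each $t\ge1$, vehicle $i$ forms the prediction
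$$\bar x_i(t)=A\hat x_i(t-1)+(0,Tu_i(t-1))^{\sf T}$$
and then runs the detector, the observer and the controller. The prediction error is $\bar e_i(t)=Ae_i(t-1)-d_i(t-1)$.

### 3.1 Communication and measurement reconstruction

Let $L\ge1$ and $N\ge2L+1$. Vehicle $i$ communicates within its *window* $W_i=\{j\in\mathcal V:|j-i|\le L\}$. The *interior* vehicles form $\mathcal V_1=\{L+1,\dots,N-L\}$, and the *boundary* vehicles form $\mathcal V_2=\mathcal V\setminus\mathcal V_1$. Put
$$\gamma=\|A\|>1,\qquad h=2L+1-b,\qquad\bar\mu=(L+1)\mu,\qquad\nu=\epsilon+\bar\mu.$$

Let $R_{ij}$ be the signed sum of the relative measurements between $j$ and $i$. It differs from $x_i-x_j$ by at most $|i-j|\mu$. For $j\in W_i$,
$$y_{i|j}:=y_{j,j}+R_{ij}=x_i+a_j+n_{i|j},\qquad\|n_{i|j}\|\le(1+|i-j|)\mu\le\bar\mu.\tag{4}$$

### 3.2 Detector algorithm

Vehicle $i$ keeps sets $\hat{\mathcal S}_i,\hat{\mathcal S}_i^a,\hat{\mathcal S}_i^s$ of *trusted*, *detected* and *suspected* sensors, all initially empty. It also keeps a number $\alpha_i(t)$, defined below, with $\alpha_i(0)=q$. At time $t$ it replaces each set by the union over $W_i$ of the corresponding sets from time $t-1$. It then performs four steps.

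- **D1.** Suppose $i\ge2$, neither $i-1$ nor $i$ is detected, and $\|y_{i-1,i}+y_{i-1,i-1}-y_{i,i}\|>3\mu$. If one of the two is trusted, mark the other as detected. Otherwise suspect both.
- **D2.** If $i$ is neither trusted nor detected and $\|y_{i,i}-\bar x_i\|>\gamma\alpha_i(t-1)+\epsilon+\mu$, mark $i$ as detected.
- **D3.** Split $\hat{\mathcal S}_i^s\cup\hat{\mathcal S}_i^a$ into maximal runs $I$ of consecutive labels. If $\sum_I\lceil|I|/3\rceil=b$, trust all sensors outside these runs.
- **D4.** If $|\hat{\mathcal S}_i^a|=b$, set $\hat{\mathcal S}_i=\mathcal V\setminus\hat{\mathcal S}_i^a$.

Write $p_i(t)=|\hat{\mathcal S}_i(t)\cap W_i|$ and $c_i(t)=|\hat{\mathcal S}_i^a(t)|$ for the resulting counts.

### 3.3 Observer algorithm

**Interior vehicles.** Choose $\beta_i>0$ and put $k_i=\beta_i/(\gamma q+\nu)$. The threshold is $\beta_i(t)=B_i(\alpha_i(t-1))$, with one of two designs:

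- *static:* $B_i(r)=\beta_i$ and $\bar k_i(t)=\min\{1,\beta_i/(\gamma\alpha_i(t-1)+\nu)\}$;
- *adaptive:* $B_i(r)=k_i(\gamma r+\nu)$ and $\bar k_i(t)=k_i$.

The innovation $z_{ij}=y_{i|j}-\bar x_i$ receives the gain $k_{ij}=0$ if $j$ is detected, $k_{ij}=1$ if $j$ is trusted, and $k_{ij}=\min\{1,\beta_i(t)/\|z_{ij}\|\}$ otherwise. With $K_i(t)=h\bar k_i(t)+(1-\bar k_i(t))p_i(t)$, the updates are
$$\hat x_i=\bar x_i+\frac1{2L}\sum_{j\in W_i}k_{ij}z_{ij},\tag{5}$$
$$2L\,\alpha_i(t)=(2L-K_i(t))\gamma\alpha_i(t-1)+h\nu+(b-c_i(t))\beta_i(t).\tag{6}$$

**Boundary vehicles.** Fix $\varpi\in(1,\gamma/(\gamma-1))$. Let $j=j_i(t)$ be an element of $\mathcal V_1\cup\hat{\mathcal S}_i(t)$ nearest to $i$; it lies in $W_i$. If $j=i$, put $w_i=y_{i,i}$ and $\zeta_i=\mu$. Otherwise $i$ *follows* $j$, and we put $w_i=\bar x_j+R_{ij}$ and $\zeta_i=\gamma\alpha_j(t-1)+\epsilon+|i-j|\mu$. The updates are
$$\varpi\hat x_i=(\varpi-1)\bar x_i+w_i,\qquad\varpi\alpha_i(t)=(\varpi-1)(\gamma\alpha_i(t-1)+\epsilon)+\zeta_i.\tag{7}$$
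Recursion (6) is the sequence $\rho_i$ of [1], and (7) combines its $\lambda_i$ and $\tau_i$.

### 3.4 Controller algorithm

Let $\bar{\mathcal N}_i=\{i-1,i+1\}\cap\{0,\dots,N\}$ and $\bar x_0=x_0^*=x_0$. The input is
$$u_i=\sum_{j\in\bar{\mathcal N}_i}(g_s,\ g_v)\,(\bar x_j-\hat x_i+x_i^*-x_j^*).\tag{8}$$

**Remark 1.** In D2, [1] prints $A\hat x_i(t-1)$ in place of $\bar x_i(t)$. That omits the known input, so any sufficiently large input would cause a false alarm. We also end the neighbor lists of the last vehicles at $N$ rather than $L$, and take the sign of the offsets in (8) from [1, Appendix F].

## 4 Observer and Detector Analysis

### 4.1 Threshold conditions

The following is the threshold hypothesis of [1, Theorems 1 and 2].

**Assumption 3.** There is $\omega\in(0,1)$ such that, for all $i\in\mathcal V_1$,
$$0<\frac{2L(\omega+\gamma-1)(\gamma q+\nu)}{h\gamma}<\beta_i<\min\Big\{\gamma q+\nu,\ \frac{2L\omega q-h\nu}{b}\Big\}.$$

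Thus $0<h\le2L$ and $0<k_i<1$. The two bounds on $\beta_i$ give $(2L-hk_i)\gamma<2L(1-\omega)$ and $h\nu+b\beta_i<2L\omega q$. Eliminating $\omega$ leaves
$$(2L-hk_i)\gamma q+h\nu+b\beta_i<2Lq.\tag{9}$$
Conversely, for $h>0$ and a common threshold with $0<k_i<1$, inequality (9) provides such an $\omega$.

Since $\gamma>1$ and $k_i\gamma q\le\beta_i$, (9) implies $h\nu<(h-b)\beta_i$. Since $k_i<1$, it also implies $h\nu<hq$. Therefore
$$b\le L<h,\qquad\nu<\beta_i,\qquad\nu<q.\tag{10}$$

Let $\mathcal L_g$ be the grounded Laplacian, that is, the symmetric matrix with quadratic form $v_1^2+\sum_{i=2}^N(v_i-v_{i-1})^2$. The next assumption is also from [1].

**Assumption 4.** $g_v>Tg_s>0$ and $2Tg_v-T^2g_s<4/\lambda_{\max}(\mathcal L_g)$.

The added hypothesis is the following.

**Assumption 5.** For every $i\in\mathcal V_1$:

i) $(2L-hk_i)\epsilon+hk_i\bar\mu\le h\nu$;

ii) if the threshold is adaptive, $b=L\ge2$ and $N>2L+1$, then $hk_i\nu\ge2L\mu$.

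**Remark 2.** Assumption 5 is void if $b=1$ or $\epsilon=\mu=0$. Given (10), part i) holds whenever $(b-1)\epsilon\le h\bar\mu$, and in particular whenever $\epsilon\le8\mu$. Both parts hold for $k_i$ near $1$.

The left side of (9) is affine in $k_i$, and (9) fails at $k_i=0$. Hence (9) is preserved when $k_i$ increases. Every system that has a threshold admitted by [1] therefore has one admitted here.

### 4.2 Real-time bound and detector property

Call the sets of vehicle $i$ *correct* if

- $\hat{\mathcal S}_i^a\subseteq\mathcal S^a$;
- $\hat{\mathcal S}_i\subseteq\mathcal S$, and $\hat{\mathcal S}_i$ is empty unless $|\mathcal S^a|=b$;
- $\hat{\mathcal S}_i^s$ is a union of pairs $\{j-1,j\}$, each meeting $\mathcal S^a$.

While the sets are correct, no step removes an element, because D4 can only output $\mathcal S$. An interior vehicle is *cleared* once it trusts its whole window, so that $p_i(t)=2L+1$. Boundary vehicles are never called cleared.

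**Proposition 1.** Under Assumptions 1–3 and 5, all sets are correct at all times. Moreover, $\|e_i(t)\|\le\alpha_i(t)$ for every vehicle that is not cleared at time $t$.

*Proof.* See Appendix A. ∎

### 4.3 Observer property with both thresholds

Fix arbitrary times $T_i\ge0$. For $i\in\mathcal V_1$, freeze the counts in (6) at time $T_i$ and replace $\bar k_i(t)$ by $k_i$. This gives the affine map
$$f_i(r)=\frac{\big(2L-hk_i-(1-k_i)p_i(T_i)\big)\gamma r+h\nu+(b-c_i(T_i))B_i(r)}{2L}.\tag{11}$$
We have $f_i(0)\ge0$, and $f_i(q)<q$ by (9). So its slope is less than $1$, and it has a unique fixed point $r_i\ge0$. Solving for $r_i$ gives $\tilde\alpha_1$ of [1, Theorem 1] in the static case and $\bar\alpha_1$ of [1, Theorem 2] in the adaptive case.

Let $D=\varpi-(\varpi-1)\gamma\in(0,1)$ and $\ell=\max_{i\in\mathcal V_2}|j_i(T_i)-i|$. Define
$$\alpha'=\max_{i\in\mathcal V_1}r_i,\qquad\alpha''=\frac{(\varpi-1)\epsilon+\mu}{D},\qquad\hat\alpha=\frac{\varpi\epsilon+\ell\mu+\gamma\max\{\alpha',\alpha''\}}{D}.\tag{12}$$
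These are the three constants of [1], maximized over the vehicle index that [1] leaves implicit. Their maximum is $\hat\alpha$, since $\hat\alpha\ge\epsilon+\gamma\max\{\alpha',\alpha''\}$.

**Proposition 2.** Let Assumptions 1–3 and 5 hold. Suppose that the threshold is adaptive, or that $p_i(T_i)\le h$ for every interior vehicle that is never cleared. Then $\limsup\alpha_i(t)\le\hat\alpha$ for every vehicle that is never cleared.

*Proof.* See Appendix B. ∎

## 5 Closed-Loop Property

Following [1], put
$$F=\begin{pmatrix}0&0\\Tg_s&Tg_v\end{pmatrix},\qquad P=I_N\otimes A-\mathcal L_g\otimes F,\qquad M=\sum_{s\ge0}(P^s)^{\sf T}P^s.$$
With $\kappa=\|M\|+2\|MP\|^2$ and $G=(\gamma+1)g_s+2g_v$, let
$$\xi=\sqrt{\frac{2\kappa\lambda_{\max}(M)}{\lambda_{\min}(M)}},\qquad\eta=\sqrt N\,(2TG\hat\alpha+\epsilon).$$

**Theorem 1.** Apply the algorithms of Section 3 to (1)–(2) under Assumptions 1–5. For the static and the adaptive threshold, and for any times $T_i$,
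$$\limsup\varphi(t)\le\hat\alpha+\eta\xi.\tag{13}$$
If $p_i(t)\le h$ for all $i\in\mathcal V_1$ and all $t$, then
$$\limsup\varphi(t)\le\hat\alpha+\frac{3}{2\sqrt N}\,\eta\xi.\tag{14}$$
This last condition holds whenever $N=2L+1$ or $|\mathcal S^a|<b$.

*Proof.* See Appendix C. ∎

The noise-free conclusion of [1] follows without an added hypothesis.

**Corollary 1.** Let Assumptions 1–4 hold with $\epsilon=\mu=0$. If the threshold is adaptive, or if some vehicle eventually detects $b$ sensors, then $\varphi(t)\to0$.

*Proof.* Assumption 5 is void. In the second case every vehicle eventually has $c_i=b$. In either case, large $T_i$ give $f_i(0)=0$ for all $i\in\mathcal V_1$, so $\hat\alpha=\eta=0$. ∎

## 6 Counterexamples

In both examples, $\varpi=2$, $g_s=g_v=1$, and the initial estimation errors vanish. All noises and attacks point along the position axis, which $A$ fixes. We therefore treat the errors as scalars.

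### 6.1 Divergence without Assumption 5 i)

Take $N=11$, $L=b=3$, $\mathcal S^a=\{5,6,7\}$, $T=10^{-3}$, $q=100$, $\epsilon=1$, $\mu=0$ and $\beta_i=5$, with either threshold design. For $\omega=0.032$, the endpoints in Assumption 3 are about $4.92$ and $5.07$. Thus Assumptions 1–4 and 5 ii) hold.

While no sensor is trusted or detected, the interior vehicles share a threshold $\beta(t)$. By (6) and (9), $\alpha_i(t)\le q$ for these vehicles, so $\beta(t)\le5$. Let $d_j=-1$ and $a_j(t)=\bar e_j(t)+\beta(t)$ for $j\in\mathcal S^a$, and let all other noise vanish. The three attacked vehicles have equal errors and equal attack signals, and (5) gives
$$e_j(t)\ge e_j(t-1)+1+\frac{3\beta(t)-4\beta(t)}6\ge e_j(t-1)+\frac16.$$

It remains to check that no sensor ever becomes trusted or detected. For $i=4,8$, equation (5) gives $|e_i(t)|\le\max\{|e_i(t-1)|,\beta(t)\}\le5$. The boundary errors are averages of such errors, so they are also at most $5$. Every innovation tested in D2 therefore has size at most $5$.

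On the other hand, $\beta(t)\ge\bar k_i(t)\gamma\alpha_i(t-1)$, so (6) gives $6\alpha_i(t)\ge5\alpha_i(t-1)+4$. Together with (7), this keeps every $\alpha_i$ at least $4$. Hence D2 never fires. Step D1 can only suspect $\{4,5\}$ and $\{7,8\}$, so D3 and D4 never fire either.

Consequently $\varphi(t)\to\infty$, although the detector makes no mistake. This refutes both parts of [1, Theorem 4]. The faulty step is the error identity in [1, Appendix A]. In the notation of (A.2) below, it gives the process noise the coefficient $K/2L$ instead of $-(1-K/2L)$.

### 6.2 Divergence without Assumption 5 ii)

Take the adaptive threshold with $L=b=11$, $\epsilon=0$, $\mu=1$ and a small common $k_i=k$. Choose $q$ large and then $T$ small so that (9) and Assumption 4 hold. Assumption 5 i) holds because $\epsilon=0$. Below, $o(1)$ refers to $k\to0$, which forces $\gamma\to1$ by (9).

Attack sensors $i+1$ and $i+2$ and nine further sensors. Place the pair and the nine sensors more than $3L$ from one another and from both ends. At $t=1$, add $4$ to sensor $i+1$ and very large signals to the other ten. Then stop attacking, and keep the noise at zero for now.

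With zero noise, $Z=0$ in Appendix A, so that proof applies without Assumption 5. The sets settle with ten detected sensors, while $i+1$ passes D2. The runs in D3 are $\{i,\dots,i+3\}$ and nine triples, and all other sensors become trusted. No sensor in $\{i,\dots,i+3\}$ becomes trusted, since the count in D3 reaches $11$ only when that whole run is known. For $m\in\{i,i+1,i+3\}$ we have $p_m=19$. After a long wait,
$$e_m=o(1),\qquad\alpha_m=144/19+o(1),\qquad\beta_m(t)=o(1).$$

Now apply constant noise within $W_i$. Let $n_{i,i}=-1$ and let the other absolute noises be $1$. Let $n_{j-1,j}$ be $1$ for $i-L<j\le i$ and $-1$ for $i<j\le i+L$. While the sets are unchanged,
$$22e_m(t)=3e_m(t-1)+S_m+o(1),$$
where the sums of $n_{m|j}$ over trusted $j\in W_m$ are $S_i=145$, $S_{i+1}=125$ and $S_{i+3}=88$.

The threshold in D2 is $163/19+o(1)$ for these three vehicles. Vehicles $i+1$ and $i+3$ always pass. So do the distant suspected vehicles, whose windows contain no noise. The innovation of vehicle $i$, however, approaches $164/19+o(1)$ in size.

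For small $k$, the attack-free sensor $i$ is therefore marked as detected. Step D4 then trusts sensor $i+1$, and this verdict spreads to all vehicles. Both neighbors of $i+1$ are marked as detected, so it is never tested again. Taking $a_{i+1}(t)=t$ from then on makes $e_{i+1}$ unbounded.

## 7 Conclusion and Future Work

After Assumption 5 is added and the misprints in Remark 1 are corrected, the closed-loop bound of [1] holds with its original constants, and one argument covers both thresholds. Without an added condition the bound is false. We do not claim that Assumption 5 is the weakest possible, and it would be useful to determine the exact set of safe thresholds.

## Appendix

### A Proof of Proposition 1

We induct on $t$. For interior vehicles that are not cleared, we also prove
$$h\nu/2L\le\alpha_i(t)\le q,\qquad\text{and}\qquad\alpha_i(t)\ge\nu\ \text{ if }p_i(t)\le h.\tag{A.1}$$
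All claims hold at $t=0$ by Assumption 2 and (10). Assume them up to time $t-1$.

*Detector.* Taking unions preserves correctness. Two attack-free sensors give a residual of at most $3\mu$ in D1. A vehicle running D2 was not cleared at $t-1$, so if its sensor is attack-free, its innovation is at most $\gamma\alpha_i(t-1)+\epsilon+\mu$. Thus D1 and D2 preserve correctness.

Every element of a run $I$ is within distance one of an attacked sensor in $I$. So $I$ contains at least $\lceil|I|/3\rceil$ attacked sensors. If D3 or D4 fires, the set it excludes contains $b$ attacked sensors, and hence all of them. The sets are therefore correct at time $t$.

*Boundary vehicles.* If $i$ follows $j$, then $j$ was not cleared at $t-1$, since otherwise $i$ would now trust itself. Hence $\|w_i-x_i\|\le\zeta_i$. This also holds when $i$ trusts itself. In both cases (7) gives $\|e_i(t)\|\le\alpha_i(t)$.

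*Interior vehicles.* Let $i$ not be cleared. Write $r=\alpha_i(t-1)$, $p=p_i(t)$, $c=c_i(t)$, $\bar k=\bar k_i(t)$ and $K_0=K_i(t)$. Since $r\le q$,
$$\bar k\ge k_i,\qquad\beta_i(t)\le\beta_i,\qquad hk_i\le K_0\le\max\{h,p\}\le2L.$$
Now (A.1) follows from (6) and (9).

Let $J=W_i\cap\mathcal S$. If this is the whole window, remove one untrusted sensor from $J$; in that case $c<b$, since D4 has not cleared $i$. Then $h\le|J|\le2L$, and $J$ contains all trusted sensors of the window. At most $b-c$ sensors of $W_i\setminus J$ have nonzero gain, and each satisfies $\|k_{ij}z_{ij}\|\le\beta_i(t)$.

For $j\in J$ we have $z_{ij}=n_{i|j}-\bar e_i$. So $\|z_{ij}\|\le\gamma r+\nu$ and $k_{ij}\ge\bar k$. The total gain $K=\sum_{j\in J}k_{ij}$ therefore satisfies $\max\{K_0,p\}\le K\le2L$. By (5),
$$2L\,e_i=(2L-K)\bar e_i+\sum_{j\in J}k_{ij}n_{i|j}+\sum_{j\in W_i\setminus J}k_{ij}z_{ij}.\tag{A.2}$$
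Taking norms and comparing with (6), we see that it suffices to prove
$$Z:=(2L-K)\epsilon+\sum_{j\in J}k_{ij}\|n_{i|j}\|\ \le\ h\nu+(K-K_0)\gamma r.\tag{A.3}$$

If $p\le h$, then $\gamma r\ge\bar\mu$ by (A.1), so
$$Z-(K-K_0)\gamma r\le(2L-K_0)\epsilon+K_0\bar\mu.$$
The right side is affine in $K_0\in[hk_i,h]$. It is at most $h\nu$ at the left endpoint by Assumption 5 i), and at the right endpoint because $2L-h\le h$. The case $p>h$ of (A.3) is checked in Appendix D.1. ∎

### B Proof of Proposition 2

Let $i$ be an interior vehicle that is never cleared. For $t>T_i$,
$$K_i(t)\ge h\bar k_i(t)+(1-\bar k_i(t))p_i(T_i)\ge hk_i+(1-k_i)p_i(T_i).$$
The last step uses either $\bar k_i(t)=k_i$, or $\bar k_i(t)\ge k_i$ and $p_i(T_i)\le h$. Since also $c_i(t)\ge c_i(T_i)$, we get $\alpha_i(t)\le f_i(\alpha_i(t-1))$. The slope of $f_i$ lies in $[0,1)$, so $\limsup\alpha_i\le r_i\le\alpha'$.

For a boundary vehicle, (7) gives
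$$D\limsup\alpha_i\le(\varpi-1)\epsilon+\limsup\zeta_i.$$
If it eventually trusts itself, then $\limsup\alpha_i\le\alpha''$. Otherwise, each vehicle it follows is either interior and never cleared, or a boundary vehicle that trusts itself one step later. After $T_i$ that vehicle is within distance $\ell$. Thus $\limsup\zeta_i\le\gamma\max\{\alpha',\alpha''\}+\epsilon+\ell\mu$, and $\limsup\alpha_i\le\hat\alpha$. ∎

### C Proof of Theorem 1

*Stability.* The matrix $\mathcal L_g$ is positive definite. Diagonalizing it splits $P$ into blocks $A-\lambda F$ with $0<\lambda\le\lambda_{\max}(\mathcal L_g)$. By Assumption 4, the characteristic polynomial $\chi$ of each block satisfies
$$\chi(1)=\lambda T^2g_s>0,\quad\chi(-1)=4-\lambda(2Tg_v-T^2g_s)>0,\quad\chi(0)=1-\lambda T(g_v-Tg_s)<1.$$
Nonreal roots have squared modulus $\chi(0)<1$. Real roots lie on the same side of $1$ and on the same side of $-1$, and their product is less than $1$. So they lie in $(-1,1)$. Hence $M$ is well defined, $M\succeq I$, and $P^{\sf T}MP=M-I$.

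Suppose $E(t+1)=PE(t)+\delta(t)$, and let $V=E^{\sf T}ME$. As in [4],
$$V(t+1)\le V-\|E\|^2+2\|MP\|\|E\|\|\delta\|+\|M\|\|\delta\|^2\le\Big(1-\frac1{2\|M\|}\Big)V+\kappa\|\delta\|^2,$$
where the cross term was bounded by $\frac12\|E\|^2+2\|MP\|^2\|\delta\|^2$. Therefore
$$\limsup\|E\|\le\xi\limsup\|\delta\|.\tag{C.1}$$

*Tracking error.* By (1) and (8), the stacked error $E=(x_i-x_i^*)_i$ obeys this recursion with
$$\delta_i=d_i+F\sum_{j\in\bar{\mathcal N}_i}(\bar e_j-e_i),\qquad\bar e_0=0.$$
Let $\sigma_i=\limsup\|e_i\|$ and $\sigma=(\frac1N\sum_i\sigma_i^2)^{1/2}$. We have $\|F\|\le T(g_s+g_v)\le TG/2$ and $\|FA\|\le T(\gamma g_s+g_v)$. Each vehicle has at most two neighbors, so
$$\limsup\|\delta\|\le\sqrt N\big(2\|FA\|\sigma+2\|F\|(\sigma+\epsilon)+\epsilon\big)\le\sqrt N\big(2TG(\sigma+\epsilon/2)+\epsilon\big).$$
The Cauchy–Schwarz inequality in (3), together with (C.1), gives
$$\limsup\varphi\le\sigma+\xi\big(2TG(\sigma+\epsilon/2)+\epsilon\big).\tag{C.2}$$

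If $p_i(t)\le h$ for all interior vehicles and all times, no vehicle is cleared. Propositions 1 and 2 then give $\sigma\le\hat\alpha$. As $\epsilon\le\hat\alpha$, (C.2) yields (14). This implies (13), because $3/2<\sqrt3\le\sqrt N$. The remaining case is treated in Appendix D.2. ∎

### D Windows with more than $h$ trusted sensors

The argument in [1] places the trusted sensors of a window inside a set of size $h$, and so does not cover $p_i(t)>h$. In this case, correctness gives $|\mathcal S^a|=b$ and $h<N-b$. Thus $N\ge2L+2$, which also proves the last sentence of Theorem 1.

#### D.1 Inequality (A.3) for $h<p\le2L$

Here $b\ge2$ and $K>h$. Since $\sum_{j\in W_i}|i-j|=L(L+1)$, equation (4) gives
$$Z\le h\epsilon+K\mu+L\bar\mu.$$
If $b<L$, this is at most $h\nu$, because $K\mu\le2\bar\mu$ and $L+2\le h$.

If $b=L$, it equals $h\nu+(K-h)\mu$. From $p\le K$ we get $K-K_0\ge\bar k(K-h)$, so it suffices to show $\bar k\gamma r\ge\mu$. For the adaptive threshold, this follows from (A.1) and Assumption 5 ii). For the static threshold, $\gamma r\ge\nu/2$ and $\beta_i>\nu$ give $\bar k\gamma r\ge\nu/3\ge\mu$. ∎

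#### D.2 The bound (13) when some $p_i(t)>h$

We show that the factor $\sqrt N$ in $\eta$ absorbs any excess of the errors over $\hat\alpha$. Put $\theta=\hat\alpha-\epsilon$. Some interior vehicle has an attacked sensor in its window and is never cleared. For that vehicle $r_i\ge f_i(0)\ge h\nu/2L$. Hence
$$\theta\ge\gamma h\nu/2L\ge\epsilon/2,\qquad\epsilon\le2\hat\alpha/3.$$

*Vehicles that are never cleared.* These satisfy $\sigma_i\le\hat\alpha$ if $L=1$, and $\sigma_i\le2\hat\alpha$ in general. Indeed, Proposition 2 applies unless the threshold is static and some such interior vehicle has $h<p_i(T_i)\le2L$, which requires $L\ge2$. For that vehicle, $K_i(t)\ge h$ after $T_i$, so
$$\alpha_i(t)\le\frac{(b-1)\gamma}{2L}\alpha_i(t-1)+f_i(0).$$
By (9), $2L>(2L-(h-b)k_i)\gamma\ge(2b-1)\gamma$. The slope is thus below $1/2$, and $\limsup\alpha_i\le2f_i(0)\le2\alpha'$. The boundary argument of Appendix B, with $2\alpha'$ in place of $\alpha'$, completes the claim.

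*Cleared vehicles.* These obey $2L\,e_i=-\bar e_i+\sum_{j\in W_i}n_{i|j}$. The forcing in this linear recursion is at most $\epsilon+(L^2+3L+1)\mu\le\frac54h\nu$. Also $\|A^s\|\le1+sT$ and $1+T=1+\gamma-1/\gamma\le\frac54\gamma$. Hence
$$\sigma_i\le\frac54h\nu\sum_{s\ge0}\frac{1+sT}{(2L)^{s+1}}\le\frac54h\nu\,\frac{1+T}{2L-1}\le\frac{25}{16}\cdot\frac{2L}{2L-1}\,\theta.$$

*Averaging.* We claim that
$$\sigma+\epsilon/2\le\sqrt{25N/27}\ \hat\alpha.\tag{D.1}$$
If $L\ge2$, the bounds above give $\sigma+\epsilon/2\le\frac73\hat\alpha$, which suffices because $N\ge6$. If $L=1$, at least three vehicles are never cleared, and cleared vehicles have $\sigma_i\le\sqrt{10}\,\theta$. Thus
$$\sigma+\epsilon/2\le\sqrt{(10N-27)/N}\ \theta+\tfrac32\epsilon.$$
Both coefficients are at most $\sqrt{25N/27}$, since $(5N-27)^2\ge0$ and $N\ge4$.

Finally, let $v$ be a unit eigenvector for $\lambda=\lambda_{\min}(\mathcal L_g)$. The constant sequence $E=v\otimes(1,0)^{\sf T}$ solves the recursion in Appendix C with $\|\delta\|=\lambda Tg_s$. So (C.1) gives $\xi Tg_s\ge1/\lambda$. The test vector $(1,\dots,N)$ gives $\lambda\le N/\sum_i i^2\le2/15$. Therefore $X:=2TG\xi\ge4Tg_s\xi\ge30$. By (C.2) and (D.1),
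$$\limsup\varphi\le(1+X)(\sigma+\epsilon/2)+\xi\epsilon\le\frac{31}{30}\sqrt{\frac{25}{27}}\,X\sqrt N\,\hat\alpha+\xi\epsilon\le\eta\xi,$$
because $(31/30)^2(25/27)=961/972<1$. ∎

**Remark 3.** One may instead read [1, Theorem 4] as *assuming* a fault-free detector, through its Assumption 3. Under that reading, Assumption 5 ii) is unnecessary. For $h<p\le2L$, we have $K\ge p\ge K_0$ and $Z\le2h\nu$ whatever the size of the error. Then (A.2) and (7) give $\|e_i(t)\|\le2\alpha_i(t)$ by induction for all vehicles that are not cleared. For the adaptive threshold, Appendix B gives $\sigma_i\le2\hat\alpha$ for those never cleared, which is all that D.2 needs when $L\ge2$. By Section 6.1, Assumption 5 i) cannot be deleted under either reading.
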